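# Which safety filters are safe for every stabilizing linear gain? An exact minimum phase condition for linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter is meant to be designed without knowledge of the controller it protects. We determine when this is possible for the min-norm filter of a high-order control barrier function (CBF), given a controllable linear plant of order $n$ with one affine constraint and no input bounds. We call the filter *modular* if the state stays bounded for every stabilizing linear state feedback, every bounded additive command, and every initial state in the invariant set of the CBF. We assume that each class $\mathcal K$ function is linear, possibly with slope zero, up to a bounded term with decaying derivatives. For single-input plants we also exclude zeros on the imaginary axis. We prove that the filter is modular if and only if the plant has one input, the constraint is minimum phase, and at least $n-2$ of the class $\mathcal K$ functions are bounded. In this setting, linear class $\mathcal K$ functions fail on every plant of order three or more. Saturating them repairs a single-input minimum phase plant of any order exactly when its internal dynamics has dimension at most two. Beyond that dimension, at relative degree one, a single stabilizing gain defeats every locally Lipschitz class $\mathcal K$ function.

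## I. Introduction

### A. Motivation & Related Work

A CBF safety filter replaces a reference input by the nearest input that satisfies a barrier constraint [2]–[4]. Its appeal is that one filter can serve many controllers. Choi, Tomlin, Sastry, and Sreenath [1] showed that the filter can enforce its constraint while the internal state diverges, and they introduced CBF minimum phase conditions to address this. Under their conditions, *some* barrier-respecting feedback keeps the state bounded. As they point out, this does not cover the filter's response to other reference controllers.

Later work studies the filtered loop for linear plants with linear class $\mathcal K$ functions. Mestres, Mousavi, and Ames [5] prove divergence when the constraint has a positive real zero, and global stability when the two modes of the loop share a quadratic Lyapunov function. Several constraints are treated in [6]. Lawan, Carrasco, and Su [7] turn the quadratic criterion into a positive-real test at full relative degree, and [9] constructs linear gains that never trigger the filter. Each of these stability guarantees restricts the reference gain. The exception is the planar theorem of Kiss et al. [8], in which minimum phase implies global stability for every stabilizing gain.

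In higher dimensions, two stable modes can produce an unstable loop. Carmona et al. [10] showed this for continuous piecewise linear systems. Marchese et al. found such a safety filter for a two-mass system (see [7, Sec. V]). These examples leave open which plants and barrier designs work for *all* stabilizing gains.

### B. Contributions

We answer this question for controllable linear plants with one affine constraint of relative degree $r$. Suppose that the class $\mathcal K$ functions are regular (Definition 1) and, in the single-input case, that no zero lies on the imaginary axis. Theorems 1, 2, and 4 show that

$$
\text{modular}\iff
\begin{cases}
\text{the plant has one input,}\\
\text{the constraint is minimum phase, and}\\
\text{at least } n-2 \text{ of the } r \text{ class } \mathcal K \text{ functions are bounded.}
\end{cases}
$$

Sufficiency gives a design rule that leaves the quadratic program intact and uses neither extra states nor information about the gain. To our knowledge, it is the first boundedness guarantee for this filter on a half-space that holds for all stabilizing gains in arbitrary order. Necessity shows that the *dimension* of the internal dynamics is an obstruction, however stable that dynamics is. For $r=1$, Theorem 3 removes the regularity assumption from this obstruction.

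The proofs borrow several classical ideas. Saturating a cascade is reminiscent of Teel's nested saturations [11]. Lemma 1 is an interpolation estimate of Landau–Kolmogorov type. Lemma 2 combines a planar energy function, as in [8], with a Sonin-type comparison of successive maxima [12]. Lemma 6 exploits the failure of measure-valued reactions to enforce unilateral constraints of relative degree three or more, which is familiar from higher-order sweeping processes [13].

### C. Organization & Notations

Section II defines the problem. Sections III and IV treat the single-input and multi-input cases. Section V revisits examples from the literature, and Section VI concludes. Longer proofs are in the Appendix.

**Notations.** We write $D=d/dt$ and $w_\pm=\max\{\pm w,0\}$, and $e_n$ is the last coordinate vector. The relation $a\asymp b$ means that $a$ and $b$ are within constant positive factors of each other. The letter $C$ denotes time-independent constants that may change between occurrences. A trajectory *diverges exponentially* if $\limsup_{t\to\infty}t^{-1}\log|x(t)|>0$.

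## II. Background

### A. Control Barrier Functions with General Relative Degree

Consider

$$
\dot x=Ax+Bu,\qquad h(x)=c^\top x+d, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $(A,B)$ is controllable, $B$ has full column rank, and $c\ne0$. The relative degree $r$ is the least integer for which $g^\top:=c^\top A^{r-1}B\neq0$.

Let $\alpha_1,\dots,\alpha_r$ be extended class $\mathcal K$ functions, of class $C^r$ unless stated otherwise. Following [4], define

$$
\varphi_1=h,\qquad \varphi_{i+1}=\dot\varphi_i+\alpha_i(\varphi_i),\qquad \mu=\varphi_{r+1}. \tag{2}
$$

Only $\mu$ depends on $u$. The map from $(h,\dot h,\dots,h^{(r-1)})$ to $\varphi=(\varphi_1,\dots,\varphi_r)$ is a triangular bijection. For a constant weight $G\succ0$, the min-norm filter is

$$
u=\arg\min_{u'}\ (u'-u_{\rm ref})^\top G(u'-u_{\rm ref})\quad\text{s.t.}\quad \mu(x,u')\ge0. \tag{3}
$$

It renders $S_\varphi=\{x:\varphi(x)\in\mathbb R^r_{\ge0}\}$ forward invariant [4]. Its correction $u-u_{\rm ref}$ is a nonnegative multiple of $G^{-1}g$.

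**Definition 1** (Regular class $\mathcal K$ function). The function $\alpha_i$ is *regular* if, for some $\gamma_i\ge0$, the remainder $\beta_i(s)=\alpha_i(s)-\gamma_is$ satisfies

$$
|\beta_i^{(l)}(s)|\le C(1+s)^{-l},\qquad s\ge0,\quad 0\le l\le r. \tag{4}
$$

It is *saturating* if $\gamma_i=0$. We denote the number of saturating functions by $\rho$.

The linear functions of exponential CBFs [3] are regular. So are $\tanh s$, $\arctan s$, their rescalings, and sums of these with linear functions.

### B. Modular Safety Filters

We consider the reference controllers

$$
u_{\rm ref}=-Kx+v(t), \tag{5}
$$

where $v$ is bounded and measurable. The gain $K$ is *stabilizing* if $A-BK$ is Hurwitz.

**Definition 2** (Modularity). The filter (3) is *modular* if, for every stabilizing $K$, every bounded $v$, and every $x(0)\in S_\varphi$, the solution of (1), (3), (5) exists and is bounded on $[0,\infty)$.

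The bound may depend on $K$, $v$, and $x(0)$. The filter may not.

## III. Single-Input Case

### A. Representation of the Filtered Dynamics

Let $m=1$. Use controller form, $x=(y,\dot y,\dots,y^{(n-1)})$. After scaling $y$ and $u$, we have $B=e_n$ and

$$
h=z(D)y+d,
$$

where $z$ is monic of degree $n-r$. The roots of $z$ are the *zeros*, and the constraint is *minimum phase* if $z$ is Hurwitz. The first $n-r$ coordinates of $x$ form the internal state.

Let $p$ be the characteristic polynomial of $A-BK$. Every monic Hurwitz polynomial of degree $n$ arises from a stabilizing gain. The correction is $\lambda=u-u_{\rm ref}=p(D)y-v$, and (3) becomes

$$
\min\{\lambda,\mu\}=0. \tag{6}
$$

### B. The Limit System at Large Amplitude

For regular class $\mathcal K$ functions, set $\pi_0=1$, $\pi_i(s)=\prod_{j\le i}(s+\gamma_j)$, and

$$
\bar\varphi_{i+1}=\pi_i(D)z(D)y\quad(0\le i\le r),\qquad q=\pi_rz=s^\rho\tilde z. \tag{7}
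$$

The polynomial $\tilde z$ has degree $n-\rho$. Its roots are the zeros together with the nonzero numbers $-\gamma_i$. The internal state and $\bar\varphi_1,\dots,\bar\varphi_r$ together form linear coordinates on $\mathbb R^n$.

Discarding $d$, $v$, and the $\beta_i$ from (6) gives the *limit system*

$$
\min\{p(D)y,\ q(D)y\}=0. \tag{8}
$$

The switching variable $w=(q-p)(D)y$ is linear in $x$, and (8) is equivalent to $q(D)y=w_+$. Its vector field is therefore globally Lipschitz and positively homogeneous.

### C. The Exact Minimum Phase Condition

**Theorem 1** (Sufficient condition for modularity). *Let $m=1$ and let the class $\mathcal K$ functions be regular. If $z$ is Hurwitz and $\rho\ge n-2$, then the filter is modular.*

*Proof.* See Appendix B. ∎

When $\deg\tilde z\le2$, the switching variable behaves like a damped oscillator under a load that is nondecreasing up to small errors. Such a load cannot raise the oscillator's peaks. The only property of the gain that the proof uses is that $p$ has positive coefficients, which explains why one filter serves all stabilizing gains.

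**Theorem 2** (Necessary condition for modularity). *Let $m=1$, let the class $\mathcal K$ functions be regular, and suppose that $z$ has no root on the imaginary axis. If $z$ is not Hurwitz, or if $\rho\le n-3$, then there are a stabilizing gain and an initial state in $S_\varphi$ whose trajectory with $v=0$ diverges exponentially.*

*Proof.* See Appendix C. ∎

To a slow reference controller, the filter looks like a rigid wall $y^{(\rho)}\ge0$ whose reaction passes through $n-\rho$ integrations. With two integrations, a finite impulse stops an incoming trajectory. With three or more it cannot, and each collision greatly amplifies the state.

**Corollary 1** (Design rule). *Let $m=1$ and suppose that $z$ has no root on the imaginary axis.*

1. *With linear class $\mathcal K$ functions, the filter is modular if and only if $z$ is Hurwitz and $n\le2$.*
2. *Some regular class $\mathcal K$ functions make the filter modular if and only if $z$ is Hurwitz and $n-r\le2$. They can then be chosen so that the filter agrees with any given exponential CBF filter on any given compact set of states.*

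*Proof.* Apply Theorems 1 and 2, noting that $\rho=0$ in the first case and that $\rho\le r$ always. For the last claim, keep the given linear functions on a sufficiently large interval and saturate them smoothly outside it. ∎

**Remark 1** (Comparison with [1]). The feedback result of [1] needs large slopes, so that the barrier variables quickly follow one designed virtual input. Modularity instead requires slopes that vanish at infinity. The slopes on bounded intervals play no role.

**Remark 2** (Scope). The bound in Theorem 1 depends on $v$ only through $\sup|v|$. It therefore covers a linear stabilizer combined with any bounded nonlinear or learned residual policy. It asserts boundedness, not convergence.

### D. Remarks on Other Class $\mathcal K$ Functions and on Optimal Gains

At relative degree one, no choice of locally Lipschitz class $\mathcal K$ function removes the dimensional obstruction.

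**Theorem 3** (One gain defeats every class $\mathcal K$ function). *Let $m=r=1$, $n\ge4$, and $z(0)\ne0$. There is a stabilizing gain such that, for every locally Lipschitz extended class $\mathcal K$ function $\alpha_1$, some trajectory in $S_\varphi$ with $v=0$ diverges exponentially.*

*Proof.* See Appendix D. ∎

Optimal reference controllers do not avoid the failure of exponential CBFs either.

**Proposition 1** (Failure with an LQR gain). *Let $m=1$, $n\ge4$, and $z$ be Hurwitz. For any linear class $\mathcal K$ functions, there is a stabilizing LQR gain for which some trajectory in $S_\varphi$ with $v=0$ diverges exponentially.*

*Proof.* See Appendix E. ∎

## IV. Multi-Input Case

A suitably designed controller can use spare inputs to stabilize the internal state [1]. An arbitrary stabilizing controller can instead use them to create an unstable zero.

**Theorem 4** (No modularity with spare inputs). *If $m\ge2$, then for every $G\succ0$ there is a stabilizing gain such that, for all class $\mathcal K$ functions in (2), some trajectory in $S_\varphi$ with $v=0$ diverges exponentially.*

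*Proof.* We use Kimura's theorem [14]. For a controllable and observable system of order $n$ with $m$ independent inputs and $l$ independent outputs, where $m+l-1\ge n$, static output feedback can place the poles arbitrarily close to any given self-conjugate set of $n$ distinct numbers.

Put $b=BG^{-1}g$ and choose $s_0>0$ outside the spectrum of $A$. Since $m\ge2$, there is $u_0\ne0$ such that the nonzero vector $x_*=(s_0I-A)^{-1}Bu_0$ satisfies $c^\top x_*=0$. From $Ax_*=s_0x_*-Bu_0$ we obtain $c^\top A^ix_*=0$ for $i\le r-1$. On the other hand, $c^\top A^{r-1}b=g^\top G^{-1}g>0$. Hence $b$ is not parallel to $x_*$.

Choose $K_0$ with $K_0x_*=G^{-1}g-u_0$, so that

$$
(A-BK_0)x_*=s_0x_*-b.
$$

Let $C_0\in\mathbb R^{(n-1)\times n}$ have kernel $\mathbb Rx_*$. Since $x_*$ is not an eigenvector of $A-BK_0$, the pair $(C_0,A-BK_0)$ is observable. Kimura's theorem with $l=n-1$ gives a stabilizing gain $K=K_0+K_1C_0$. For this gain,

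$$
c^\top(s_0I-A+BK)^{-1}b=c^\top x_*=0,
$$

and Lemma 3 in Appendix A applies. ∎

## V. Examples

### A. The Linear Example of [1]

Consider

$$
\dot x_1=x_2,\qquad \dot x_2=u,\qquad \dot x_3=3x_1+x_2-x_3,\qquad h=x_1,
$$

with $\alpha_1(s)=2s$ and $\alpha_2(s)=3s$. This is the minimum phase case of [1, Sec. V-A], with $n=3$, $r=2$, and $z=s+1$. The trajectory simulated there is bounded. By Theorem 2, another stabilizing gain makes the same filter diverge. By Theorem 1, replacing $\alpha_2$ with $3L\tanh(s/L)$, for any $L>0$, makes the filter modular.

### B. The Two-Mass System

The system in [7, Sec. V] has $n=r=4$, so it has no internal dynamics. No choice of four linear slopes is modular, and saturating one of the four functions is not enough. Saturating any two gives boundedness for every stabilizing gain, including gains that fail the positive-real test of [7].

## VI. Conclusion & Future Work

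We characterized modular min-norm filters for controllable linear plants with one affine constraint, regular class $\mathcal K$ functions, and no imaginary-axis zeros. Besides having one input and stable zeros, the loop must have at most two nonzero modes when the filter is active at large amplitude. Saturation moves the barrier modes to zero, but it cannot move the internal ones.

We have not classified plants with imaginary-axis zeros, and for $r\ge2$ we have not excluded that nonregular class $\mathcal K$ functions evade the dimensional obstruction. Input bounds, several constraints, and general nonlinear plants also remain open.

## Appendix

### A. Lemmas

Derivatives of $\beta_i(\varphi_i)$ can be large near the boundary of $S_\varphi$. The first lemma shows that they are nevertheless of lower order along trajectories.

**Lemma 1** (Distance to the limit system). *Let $m=1$, let the $\alpha_i$ be regular, let $v$ be bounded, and let $x(0)\in S_\varphi$. Put*

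$$
\theta=1-\frac1r,\qquad M(t)=1+\sup_{[0,t]}\mu,\qquad Q=\frac{1+\max_{i\le r}\varphi_i(0)}{1+\min_{i\le r}\varphi_i(0)}.
$$

*The solution exists for all $t\ge0$, and:*

*(a) $|\varphi_i-\bar\varphi_i|\le CM^\theta$ for $1\le i\le r+1$;*

*(b) $q(D)y=w_++\delta$ and $p(D)y=w_-+\delta$, where $|\delta|\le CM^\theta$;*

*(c) $M(t)\le C(1+\sup_{[0,t]}w_+)$.*

*The constants depend on $x(0)$ only through an upper bound on $Q$.*

*Proof.* Fix $t$ in the interval of existence and write $M=M(t)$. For $j\le r$, put $N_j=r-j+1$ and $\Lambda_j=M^{1/N_j}$. We first show that

$$
\varphi_{j+l}(t)\le C(1+\varphi_j(t))\Lambda_j^l,\qquad 0\le l\le r-j. \tag{9}
$$

Since $\dot\varphi_j\ge-C(1+\varphi_j)$, we have $1+\varphi_j(s)\le C(1+\varphi_j(t))$ whenever $\max\{0,t-1\}\le s\le t$. Let $\tau=1/\Lambda_j$ and $X_l=\tau^l\varphi_{j+l}$. In the time variable $s/\tau$,

$$
X_l'=X_{l+1}-\tau\gamma_{j+l}X_l-\tau^{l+1}\beta_{j+l}(\varphi_{j+l}),\qquad 0\le l<N_j,
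$$

and $X_{N_j}=\tau^{N_j}\mu\in[0,1]$. Thus $X=(X_0,\dots,X_{N_j-1})$ solves a linear system with bounded forcing. This system is observable from $X_0$ for each $\tau\in[0,1]$, and uniformly so by compactness.

If $t\ge\tau$, observability over a unit interval of rescaled time gives $|X(t)|\le C(1+\varphi_j(t))$. If $t<\tau$, forward integration gives $|X(t)|\le C(1+|\varphi(0)|)\le CQ(1+\varphi_j(t))$. This proves (9).

Write $B_j=\beta_j(\varphi_j)$. We prove by induction on $l$, for all $j$ at once, that at time $t$

$$
|D^l\varphi_j|\le C(1+\varphi_j)\Lambda_j^l,\qquad |D^lB_j|\le C\Lambda_j^l,\qquad l\le r-j. \tag{10}
$$

The case $l=0$ is immediate. By (2), $D^l\varphi_j$ is a constant linear combination of $\varphi_j,\dots,\varphi_{j+l}$ and of terms $D^{l'}B_{j+i}$ with $l'+i\le l-1$. The former are bounded by (9). The latter are bounded by $CM^{l'/(N_j-i)}\le CM^{l/N_j}$. This gives the first estimate. By the chain rule, $D^lB_j$ is a sum of terms

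$$
\beta_j^{(k)}(\varphi_j)\,D^{l_1}\varphi_j\cdots D^{l_k}\varphi_j,\qquad l_1+\dots+l_k=l,
$$

so (4) gives the second.

Now

$$
\varphi_{i+1}-\bar\varphi_{i+1}=\pi_i(0)d+\sum_{j\le i}(\pi_i/\pi_j)(D)B_j,
$$

and $\Lambda_j^{r-j}\le M^\theta$. This proves (a).

Put $e=\mu-q(D)y$. By (6), $\mu=(w+e+v)_+$. This gives (b) with $|\delta|\le2|e|+|v|$. It also gives $M\le1+\sup w_++CM^\theta$, which implies (c) because $\theta<1$. Finally, (b) and (c) yield $|\dot x(t)|\le C(1+\sup_{[0,t]}|x|)$, so there is no finite escape. ∎

**Lemma 2** (Peaks of a loaded oscillator). *Let $N(w)=k_1w_+-k_2w_-$ with $k_1,k_2>0$, and let $L\ge1$ and $\Delta>0$. Suppose that absolutely continuous functions $w,\eta,F$ satisfy, almost everywhere on $[0,T]$,*

$$
\dot w=\eta+\delta_1,\qquad \dot\eta=-b(t)\eta-N(w)-F+\delta_2,
$$

*where $1/L\le b\le L$, $|\delta_i|\le\Delta$, and*

$$
F\ge-\Delta,\qquad -\Delta\le\dot F\le L(\Delta+w_++F_+).
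$$

*Then $w\le C\big(\Delta+|w(0)|+|\eta(0)|+|F(0)|\big)$ on $[0,T]$, where $C$ depends only on $k_1,k_2,L$.*

*Proof.* By scaling, assume that the expression in parentheses equals one, and replace $\Delta$ by one. Put $f=N(w)+F$ and $w_F=N^{-1}(-F)$. Define $a\ge\max\{w,w_F\}$ by

$$
\int_w^a\big(N(s)+F\big)\,ds=\frac{\eta^2}{2},\qquad\text{and set}\quad S=N(a)+F. \tag{11}
$$

This is the peak that the oscillator would reach with no damping and a frozen load. It is a continuous function of $(w,\eta,F)$, and it is $C^1$ where $S>0$. Since $N$ is increasing and bi-Lipschitz,

$$
S^2\asymp\eta^2+f^2,\qquad 0\le a-w\le CS.
$$

Differentiating (11) gives

$$
S\dot a=-b\eta^2+f\delta_1+\eta\delta_2-(a-w)\dot F,
$$

and hence $\dot a\le C_1-\eta^2/(LS)$.

Consider times when $a\ge a_*$, where $N(a_*)\ge2$. Then $S\ge N(a)/2\ge1$ and $w_++F_+\le CS$. It follows that $|\dot F|$, $|\dot w|$, $|\dot f|$, $|\dot a|$, and $|\dot S|$ are all at most $CS$. The bounded function $\Theta=\eta f/S^2$ therefore satisfies

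$$
\dot\Theta\le-\frac{f^2}{S^2}+C\frac{1+|\eta|}{S}\le-c_0+C\frac{1+|\eta|}{S}
$$

for some $c_0>0$. The last step uses $f^2\ge c_0S^2-\eta^2$ and $|\eta|\le CS$. With $\kappa=(C_1+1)/c_0$, we obtain

$$
\frac{d}{dt}(a+\kappa\Theta)\le-1+\frac{-\eta^2/L+\kappa C(1+|\eta|)}{S}.
$$

The numerator is bounded above. Enlarging $a_*$ thus makes the right-hand side nonpositive. On any interval where $a\ge a_*$, the function $a$ can then rise by at most $2\kappa\sup|\Theta|$. Since $a(0)\le C$, we conclude that $w\le a\le C$. ∎

The next lemma is the real-zero obstruction of [1] and [5], in a form that does not depend on the class $\mathcal K$ functions.

**Lemma 3** (Positive real zeros). *Let $A_0=A-BK$ be Hurwitz, $b=BG^{-1}g$, and $v=0$. If $c^\top(s_0I-A_0)^{-1}b=0$ for some $s_0>0$, then some trajectory in $S_\varphi$ diverges exponentially.*

*Proof.* Put $x_*=(s_0I-A_0)^{-1}b\neq0$. As in the proof of Theorem 4, $c^\top A^ix_*=0$ for $i<r$. Let

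$$
\mathcal Z=\{x:\varphi(x)=0\}=\{x:h=\dot h=\dots=h^{(r-1)}=0\}\subset S_\varphi.
$$

On $\mathcal Z$, the filtered vector field is $A_0x+b\,\ell(x)_+$, where

$$
\ell(x)=-\frac{c^\top A^{r-1}A_0x}{c^\top A^{r-1}b}.
$$

The linear system $\dot x=A_0x+b\ell(x)$ leaves $\mathcal Z$ invariant. Since $\ell(x_*)=1$, it has the solution $e^{s_0t}x_*$. Its restriction to the affine space $\mathcal Z$ is a linear system with constant forcing, so it also has a polynomial solution $x_{\rm pol}(t)\in\mathcal Z$.

For large $X$, the solution $x_{\rm pol}(t)+Xe^{s_0t}x_*$ lies in $\mathcal Z$ and satisfies $\ell>0$ for all $t\ge0$. It is therefore a trajectory of the filtered system. ∎

**Definition 3** (Expanding cone). Let $\Phi_t$ be the flow of (8). A closed cone $U$ with $e_n\in\operatorname{int}U$ is *expanding* if, in some norm, every nonzero $x\in U$ has a time $t>0$ with $\Phi_t(x)\in\operatorname{int}U$ and $|\Phi_t(x)|>2|x|$.

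**Lemma 4** (Persistence of expansion). *An expanding cone remains expanding under small changes of $p$. If the $\alpha_i$ are regular and (8) has an expanding cone, then the filtered system with $v=0$ has an exponentially divergent trajectory in $S_\varphi$.*

*Proof.* By compactness, there are $T$ and $\epsilon_0\in(0,1]$ with the following property. For each unit vector $x\in U$, there is $t\le T$ such that the closed $\epsilon_0$-ball about $\Phi_t(x)$ lies in $\operatorname{int}U\cap\{|\cdot|>2\}$. Continuous dependence on $p$ gives the first assertion.

Since $\bar\varphi_i(e_n)\ge0$ for $i\le r$, there is $\bar x\in\operatorname{int}U$ with all $\bar\varphi_i(\bar x)>0$. For large $X$, start from the state with $\varphi_i=X\bar\varphi_i(\bar x)$ and with the same internal state as $X\bar x$. The ratio $Q$ is bounded independently of $X$. Lemma 1(a),(c) at $t=0$ gives $|x(0)-X\bar x|\le C(1+|x(0)|)^\theta$. Hence $x(0)/X\to\bar x$, and $x(0)\in U\cap S_\varphi$ for large $X$.

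Let $R(t)=1+\sup_{[0,t]}|x|$. By Lemma 1, $|\dot x|\le CR$, and $x$ solves (8) with an additive input of size at most $CR^\theta$. Let $L$ be a Lipschitz constant of (8), and put $C_1=e^{LT}+2$. Suppose that

$$
x(t_k)\in U,\qquad |x(t_k)|\ge|x(0)|,\qquad R(t_k)\le C_1|x(t_k)|,
$$

as holds for $t_0=0$. On $[t_k,t_k+T]$, the additive input is $O(|x(t_k)|^\theta)$. If $X$ is large enough, independently of $k$, Gronwall's inequality gives

$$
|x(t)-\Phi_{t-t_k}(x(t_k))|\le\epsilon_0|x(t_k)|
$$

on this interval. Hence there is $t_{k+1}\le t_k+T$ with $x(t_{k+1})\in U$, $|x(t_{k+1})|\ge2|x(t_k)|$, and $R(t_{k+1})\le C_1|x(t_k)|$. By induction, $|x(t_k)|\ge2^k|x(0)|$ with $t_k\le kT$. ∎

In the next two lemmas, $\bar p$ is a monic polynomial of degree $n\ge3$, and $E$ is the impulse response of $1/\bar p$.

**Lemma 5** (Limits under nonnegative inputs). *Suppose that $\bar p(D)y_j=\lambda_j\ge0$ on $[0,T]$ and that the initial states $x_j(0)$ are bounded. Along a subsequence, one of the following holds.*

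*(a) There are $t_j\in[0,T]$ with $|x_j(t_j)|\to\infty$ and $x_j(t_j)/|x_j(t_j)|\to e_n$.*

*(b) The states are uniformly bounded, $\lambda_j\,dt$ converges weakly to a finite measure $\lambda\ge0$, and $y_j\to y$ in $C^{n-2}$, where*

$$
y(t)=y^0(t)+\int_{[0,t]}E(t-s)\,d\lambda(s). \tag{12}
$$

*Here $y^0$ is the free response from $\lim x_j(0)$, and (12) may be differentiated $n-2$ times under the integral.*

*Proof.* If the states are uniformly bounded along a subsequence, so are the integrals $\int\lambda_j$. Then (b) follows from weak compactness, the Arzelà–Ascoli theorem, and $E^{(i)}(0)=0$ for $i\le n-2$.

Otherwise $R_j=\sup|x_j|\to\infty$. Put $\kappa_j=(\log R_j)/(2T)$ and let $t_j$ maximize $e^{-\kappa_jt}|x_j(t)|$. Then

$$
|x_j(t_j)|\ge\sqrt{R_j},\qquad \int_0^{t_j}|x_j|\le\frac{|x_j(t_j)|}{\kappa_j}.
$$

Integrating the state equation gives $x_j(t_j)=e_n\int_0^{t_j}\lambda_j+o(|x_j(t_j)|)$, which proves (a). ∎

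**Lemma 6** (Amplification). *Let $q_j$ be monic of degree $n$. Suppose that $q_j/c_j\to q_\infty$, where $c_j\to+\infty$ and $q_\infty$ is monic of degree at most $n-3$. If $Z=q_\infty(D)E$ has a first positive zero and that zero is simple, then*

$$
\min\{\bar p(D)y,\ q_j(D)y\}=0
$$

*has an expanding cone for all large $j$.*

*Proof.* Let $T$ be the first zero, so that $Z>0$ on $(0,T)$. Choose $\tau\in(0,T/4)$ with $Z'<0$ on $[T-2\tau,T+\tau]$. Choose a small closed ball $\mathcal B$ about $e_n$ such that, for every free response $y^0$ from $\mathcal B$, the function $\zeta^0=q_\infty(D)y^0$ satisfies

$$
\zeta^0>0\ \text{ on }[\tau,T-\tau],\qquad \dot\zeta^0<0\ \text{ on }[T-\tau,T+\tau],\qquad \zeta^0(T+\tau)<0.
$$

Suppose that the cone generated by $\mathcal B$ fails to be expanding for infinitely many $j$. Take solutions from $\mathcal B$ that witness this failure, and apply Lemma 5 on $[0,T+\tau]$. Alternative (a) is excluded by their choice, so (b) holds.

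The function $\zeta=q_\infty(D)y$ is $C^1$. Dividing $q_j(D)y_j\ge0$ by $c_j$ and passing to the limit in distributions gives $\zeta\ge0$. Where $\lambda_j>0$, we have $(q_j-\bar p)(D)y_j/c_j<0$, and this function converges uniformly to $\zeta$. Thus $\lambda$ has no mass on $\{\zeta>0\}$.

By (12), $\zeta\ge\zeta^0>0$ on $[\tau,T-\tau]$. From time $\tau$ until its next zero, $\zeta$ therefore equals

$$
\zeta^0(t)+\int_{[0,\tau]}Z(t-s)\,d\lambda(s).
$$

This expression has negative derivative on $[T-\tau,T+\tau]$ and is negative at $T+\tau$. So $\zeta$ reaches zero before $T+\tau$ with negative slope. That is impossible for a nonnegative $C^1$ function. ∎

### B. Proof of Theorem 1

The polynomial $\tilde z$ is Hurwitz of degree $k=n-\rho\le2$. If $k<2$, introduce a new variable $\tilde y$ by $(D+1)^{2-k}\tilde y=y$, with zero initial data, and multiply $p,q,z,\tilde z$ by $(s+1)^{2-k}$. None of the signals in Lemma 1 changes. We may thus assume that

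$$
n=\rho+2,\qquad \tilde z=s^2+z_1s+z_0,\qquad p=s^n+\sum_{i<n}p_is^i,
$$

with $z_0,z_1$ and all $p_i$ positive.

*Step 1: Lower bounds.* Put $H=\tilde z(D)y$. If $\gamma_j=0<\gamma_{j+1}$, exchanging these two slopes replaces $\pi_j$ by $\pi_j+\gamma_{j+1}\pi_{j-1}$ and leaves the other $\pi_i$ unchanged. Moving all zero slopes to the end in this way shows that each of $H,DH,\dots,D^\rho H$ is a nonnegative combination of $\bar\varphi_1,\dots,\bar\varphi_{r+1}$. Since all $\varphi_i\ge0$, Lemma 1(a) gives

$$
D^iH\ge-CM^\theta,\qquad 0\le i\le\rho. \tag{13}
$$

*Step 2: The virtual input $\mu$ is bounded.* Define

$$
F=\sum_{i<\rho}p_iD^iH,\qquad \chi=s(q-p)+p_{n-1}q-z_1p.
$$

Expanding the product $p\tilde z$ in two ways gives

$$
s\chi=z_0p-p_{n-2}q-\sum_{i<\rho}p_is^i\tilde z.
$$

In particular, $\deg\chi\le n-1$, so $\chi(D)y$ is a linear function of the state. Set

$$
\eta=\chi(D)y-p_{n-1}w_++z_1w_-,\qquad N(w)=p_{n-2}w_+-z_0w_-.
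$$

By Lemma 1(b), almost everywhere,

$$
\dot w=\eta+(z_1-p_{n-1})\delta,\qquad
\dot\eta=-b(t)\dot w-N(w)-F+(z_0-p_{n-2})\delta,
$$

where $b(t)\in\{p_{n-1},z_1\}$.

Because the $p_i$ are positive, (13) gives $F\ge-CM^\theta$ and $\dot F\ge-CM^\theta$. It also gives $D^iH\le C(F_++M^\theta)$ for $i<\rho$. Together with $D^\rho H=w_++\delta$, this yields

$$
\dot F\le C(M^\theta+w_++F_+).
$$

Lemma 2 now applies on any interval $[0,T]$ with $\Delta=CM(T)^\theta$. It gives $\sup_{[0,T]}w\le CM(T)^\theta$, with $C$ independent of $T$. By Lemma 1(c), $M(T)\le CM(T)^\theta$. Since $\theta<1$, the function $M$ is bounded on $[0,\infty)$.

*Step 3: The state is bounded wherever $\mu>0$.* By Step 2 and Lemma 1(a), $\tilde z(D)y^{(\rho)}=q(D)y$ is bounded. Hence $y^{(\rho)}$, $y^{(\rho+1)}$, and $y^{(n)}$ are bounded.

Let $-\sigma<0$ be the largest real part of a root of $\tilde z$. The impulse response of $1/((s+\sigma)\tilde z)$ is nonnegative and integrable. Indeed, for real roots it is a convolution of decaying exponentials, and for roots $-\sigma\pm\mathrm i\omega$ it equals $e^{-\sigma t}(1-\cos\omega t)/\omega^2$. For $i<\rho$, (13) gives

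$$
(D+\sigma)\tilde z(D)y^{(i)}=D^{i+1}H+\sigma D^iH\ge-C,
$$

and therefore $y^{(i)}\ge-C$.

Whenever $\mu>0$, equation (6) gives $p(D)y=v$. The left-hand side is a positive combination of $y,\dot y,\dots,y^{(n)}$, all of which are bounded below. Each of them is then bounded above as well. Consequently $|x|\le C$, and so $|\varphi|\le C$, on the closure of $\{t:\mu(t)>0\}\cup\{0\}$.

*Step 4: The remaining times.* On each complementary interval, $\mu=0$ and

$$
\dot\varphi_i=\varphi_{i+1}-\alpha_i(\varphi_i)\quad(i<r),\qquad \dot\varphi_r=-\alpha_r(\varphi_r).
$$

By scalar comparison, starting with $i=r$, the solution lies below the solution of this system that starts from $(C,\dots,C)$. The latter tends to zero. Indeed, $\varphi_r\to0$, and if $\varphi_{i+1}\to0$, then for each $\epsilon>0$ we eventually have $\dot\varphi_i\le-\alpha_i(\epsilon)/2$ whenever $\varphi_i\ge\epsilon$.

Thus $\varphi$ is bounded on $[0,\infty)$, and by Lemma 1(a) so are $\bar\varphi_1,\dots,\bar\varphi_r$. Since $z$ is Hurwitz and $z(D)y=\bar\varphi_1$, the internal state is bounded too. Hence $x$ is bounded. ∎

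### C. Proof of Theorem 2

If $z$ has a positive real root, Lemma 3 applies to every stabilizing gain. Assume that it has none. Then $\tilde z(0)>0$. By Lemma 4, it suffices to find a Hurwitz $p$ for which (8) has an expanding cone.

*Case 1: $\rho\le n-3$.* We first choose a Hurwitz $\bar p$ for which $E^{(\rho)}$ has a simple first positive zero.

If $\rho\ge1$, take $\bar p=(s+1)^n$, so that $E=t^{n-1}e^{-t}/(n-1)!$. Then $E^{(\rho)}$ is $t^{n-1-\rho}e^{-t}$ times a polynomial of degree $\rho$. Repeated use of Rolle's theorem gives $\rho$ distinct positive zeros, so all of them are simple.

If $\rho=0$, take $\bar p=((s+1)^2+1)(s+L)^{n-2}$. Then $L^{n-2}E$ is the convolution of $e^{-t}\sin t$ with a gamma density that concentrates at zero as $L\to\infty$. It is positive on $(0,\pi]$ and converges in $C^1$ near $\pi$. Its first zero is therefore simple for large $L$.

Now let $p(s)=\epsilon^n\bar p(s/\epsilon)$. In the time variable $\epsilon t$, the two polynomials in (8) become $\bar p$ and

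$$
q_\epsilon(s)=\epsilon^{\rho-n}s^\rho\tilde z(\epsilon s).
$$

As $\epsilon\to0$, we have $q_\epsilon/(\epsilon^{\rho-n}\tilde z(0))\to s^\rho$. Lemma 6 gives an expanding cone for small $\epsilon$. Returning to the original time is a positive diagonal change of coordinates, which preserves Definition 3.

*Case 2: $\rho\ge n-2$ and $z$ is not Hurwitz.* Here $\tilde z$ must be quadratic, with roots $\sigma\pm\mathrm i\omega$ and $\sigma,\omega>0$. Consider first $p^0=s^\rho(s^2+1)$. Split the state as $x=(x',x'')$, with $x''=(y^{(\rho)},y^{(\rho+1)})$.

Under (8), $x''$ solves an autonomous planar system whose modes have characteristic polynomials $s^2+1$ and $\tilde z$. It crosses the two half-planes in times $\pi$ and $\pi/\omega$, and the crossings multiply it by $-1$ and $-e^{\sigma\pi/\omega}$. Thus $|x''(t)|\asymp e^{\kappa t}|x''(0)|$ for some $\kappa>0$. Repeated integration gives

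$$
|x'(t)|\le C(1+t)^\rho|x'(0)|+C_1|x''(t)|.
$$

The cone $\{|x'|\le2C_1|x''|\}$ is therefore expanding. By Lemma 4, it remains so for the Hurwitz polynomial $p(s)=p^0(s+\epsilon)$ with small $\epsilon>0$. ∎

### D. Proof of Theorem 3

If $z(0)<0$, then $z$ has a positive real root and Lemma 3 applies. Assume that $z(0)>0$. Solutions in $S_\varphi$ exist for all time, because the filter can only move a negative reference value of $\dot h$ toward zero.

Put $T_1=3$ and $T_2=3\pi/2$. We first choose a Hurwitz $\bar p$ of degree $n$ whose impulse response satisfies

$$
E'>0\ \text{ on }(0,T_1],\qquad E''<0\ \text{ on }[T_1,T_2],\qquad E(T_2)<0. \tag{14}
$$

These inequalities hold for $E_0=(\sin t-t\cos t)/2$, the impulse response of $1/(s^2+1)^2$. They persist for $e^{-\sigma t}E_0$ with small $\sigma>0$, since $E_0'/E_0$ has a positive lower bound on $(0,T_1]$. Convolution with a concentrated gamma density preserves the first inequality by positivity and the other two by $C^2$ convergence. So $\bar p=((s+\sigma)^2+1)^2(s+L)^{n-4}$ works for large $L$.

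Choose $\tau\in(0,T_1)$ such that $E''<0$ on $[T_1-\tau,T_2]$ and $E<0$ on $[T_2-\tau,T_2]$. Choose a small closed ball $\mathcal B$ about $e_n$ whose free responses satisfy

$$
\dot y^0>0\ \text{ on }[\tau,T_1],\qquad \ddot y^0<0\ \text{ on }[T_1,T_2],\qquad y^0(T_2)<0.
$$

Let $U$ be the cone generated by $\mathcal B$. Take $p(s)=\epsilon^n\bar p(s/\epsilon)$ and use the time variable $\epsilon t$. After rescaling $\lambda$ and $\alpha=\alpha_1$, the loop is

$$
\bar p(D)y=\lambda,\qquad h=z(\epsilon D)y+d,\qquad \min\{\lambda,\ \dot h+\alpha(h)\}=0. \tag{15}
$$

*Claim.* There is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, $|d|\le\epsilon_0$, and every admissible $\alpha$, each solution of (15) from $\mathcal B\cap\{h\ge0\}$ reaches a point of $U$ with at least twice its initial norm by time $T_2$.

Suppose not, and take counterexamples with $\epsilon_j,d_j\to0$ and functions $\alpha_j$. Alternative (b) of Lemma 5 must hold on $[0,T_2]$. Uniformly on this interval,

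$$
h_j\to z(0)y,\qquad \dot h_j=z(0)\dot y_j+o(1)+\epsilon_j^{n-1}\lambda_j. \tag{16}
$$

In particular, $y\ge0$. By (12) and (14), $\dot y\ge\dot y^0>0$ on $[\tau,T_1]$. Since $\lambda_j>0$ implies $\dot h_j\le0$, equation (16) shows that $\lambda_j=0$ on $[\tau,T_1]$ for large $j$.

Let $t_j$ be the infimum of the times in $[T_1,T_2]$ at which $\lambda_j>0$, or $T_2$ if there are none. Pass to a subsequence with $t_j\to t_*$. On $[\tau,t_*]$, the function $y$ equals

$$
y^0(t)+\int_{[0,\tau]}E(t-s)\,d\lambda(s).
$$

This expression has negative second derivative on $[T_1,T_2]$ and is negative at $T_2$. Hence $t_*<T_2$ and $\ddot y(t_*)<0$. Here $y$ is $C^2$ because $n\ge4$.

For large $j$, continuity gives $\lambda_j(t_j)=0$ and $\dot h_j(t_j)=-\alpha_j(h_j(t_j))\le0$. Whenever $h_j\le h_j(t_j)$, monotonicity of $\alpha_j$ gives $\dot h_j\ge\dot h_j(t_j)$. Therefore

$$
h_j(t)\ge h_j(t_j)+\dot h_j(t_j)(t-t_j),\qquad t\ge t_j.
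$$

By (16), $y(t)\ge y(t_*)+\dot y(t_*)(t-t_*)$ on $[t_*,T_2]$. This contradicts $\ddot y(t_*)<0$ and proves the claim.

Fix $\epsilon=\epsilon_0$, which fixes the gain independently of $\alpha$. Dividing a solution of (15) by $X>0$ replaces $d$ by $d/X$ and $\alpha(s)$ by $\alpha(Xs)/X$. The claim therefore applies to every sufficiently large state in $U\cap\{h\ge0\}$. Starting from a large multiple of $e_n$ and iterating gives exponential divergence. ∎

### E. Proof of Proposition 1

Here $q$ is Hurwitz. Let $E$ be the impulse response of $1/q$, and put $f=-E'/E$ on the first interval where $E>0$. We have $f\to-\infty$ as $t\to0$. Since $E$ tends to zero at the other end of this interval, $f$ also takes a positive value. Choose $a>0$ below that value and outside the countable set of critical values of $f$. Then the first positive zero of $E'+aE=(a-f)E$ is simple.

Consider the LQR cost

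$$
\int_0^\infty\big((\dot y+ay)^2+j^{-2}u^2\big)\,dt.
$$

The problem is detectable, since the only possible unobservable mode is $-a$. Let $\chi_A$ be the characteristic polynomial of $A$. By the return difference identity [15], the optimal closed-loop polynomial $p_j$ is the monic Hurwitz solution of

$$
p_j(s)p_j(-s)=\chi_A(s)\chi_A(-s)+j^2(a^2-s^2).
$$

Evaluating on the imaginary axis shows that the polynomials $p_j/j$ are bounded. Every limit $p_\infty$ has nonnegative coefficients and satisfies $p_\infty(s)p_\infty(-s)=a^2-s^2$. Hence $p_j/j\to s+a$, which has degree $1\le n-3$.

System (8) is symmetric in its two polynomials. Lemma 6, with $q$ in place of $\bar p$ and $p_j$ in place of $q_j$, gives an expanding cone for large $j$. Lemma 4 completes the proof. ∎

## References

[1] J. J. Choi, C. J. Tomlin, S. Sastry, and K. Sreenath, "When are safety filters safe? On minimum phase conditions of control barrier functions," arXiv:2508.07684, 2025.

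[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[3] Q. Nguyen and K. Sreenath, "Exponential control barrier functions for enforcing high relative-degree safety-critical constraints," in *Proc. American Control Conf.*, 2016.

[4] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, no. 7, 2022.

[5] P. Mestres, S. S. Mousavi, and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," arXiv:2603.17401, 2026.

[6] S. S. Mousavi, P. Mestres, and A. D. Ames, "Stability analysis in multi-constraint safety filters for linear systems," arXiv:2606.15942, 2026.

[7] F. Lawan, J. Carrasco, and L. Su, "Safe stabilising full-order affine control barrier functions for linear systems (extended)," arXiv:2609.12990, 2026.

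[8] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, "Regions of attraction of CBF-based safety filters for stable planar linear systems," arXiv:2610.21221, 2026.

[9] P. Mestres, S. S. Mousavi, P. Ong, and A. D. Ames, "Safe stabilizing linear feedback: Necessary and sufficient conditions, optimality, and margins," arXiv:2607.21794, 2026.

[10] V. Carmona, E. Freire, E. Ponce, and F. Torres, "The continuous matching of two stable linear systems can be unstable," *Discrete Contin. Dyn. Syst.*, vol. 16, no. 3, 2006.

[11] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems Control Lett.*, vol. 18, no. 3, 1992.

[12] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975, Sec. 7.31.

[13] V. Acary, B. Brogliato, and D. Goeleven, "Higher order Moreau's sweeping process: Mathematical formulation and numerical simulation," *Math. Program.*, vol. 113, 2008.

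[14] H. Kimura, "Pole assignment by gain output feedback," *IEEE Trans. Autom. Control*, vol. 20, no. 4, 1975.

[15] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.
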